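# Exact risk asymptotics in finite Markov chain experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of two Markov chains on a finite set is observed for $n$ steps. Scheffel and v. Weizsäcker found the exponential rate $r$ of the Bayes risk and of the entropy risk in this experiment. We show that each risk is asymptotically equivalent to $Q(n)\,n^{\kappa}e^{nr}$, with an explicit exponent $\kappa\in\{-\frac12,0,\frac12,1,\dots\}$ and an explicit positive almost periodic sequence $Q$. Nothing is assumed about the chains. The main tool is a renewal theorem for several planar random walks run in succession.

Keywords: Markov chain, Bayes risk, entropy risk, sharp large deviations, renewal theory.

## 1 Introduction

Suppose that a Markov chain on a finite set has one of two known laws, and let $R_n$ be the risk that remains after $n$ transitions have been observed. For independent observations the exponential rate of $R_n$ is due to Chernoff [Che52]. For irreducible transition matrices $\pi_0,\pi_1$ with arbitrary zeroes, Scheffel and v. Weizsäcker [SW97, Theorem 2] proved

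$$R_n=e^{nr+o(n)},\qquad r=\max_I\ \min_{0\le t\le1}\ \max_{E\in I}\ \log\rho(M_t^E).\tag{1}$$

Here $M_t$ has entries $\pi_0(s,s')^t\pi_1(s,s')^{1-t}$ on the transitions allowed by both chains, $M^E_t$ are its irreducible blocks, and $\rho$ is the spectral radius. The outer maximum is over *strings*, the families of blocks that one path can visit.

We replace the undetermined factor $e^{o(n)}$ by its exact asymptotic form:

$$R_n\sim Q(n)\,n^{\kappa}\,e^{nr}.$$

Theorem 1 in section 3 gives $\kappa$, for any finite number of hypotheses. Our main result, Theorem 2 in section 4, gives $Q(n)$ for two hypotheses. Both theorems also drop irreducibility. Every multiple of $\frac12$ from $-\frac12$ upwards occurs as $\kappa$, even for irreducible chains. The Bayes risk and the entropy risk, which (1) does not distinguish, differ by a factor of order $1$, $\sqrt n$ or $n$.

The factor $n^{-1/2}$ is classical for independent observations with equivalent laws [BR60], [ET68]. For a single nondegenerate block it follows from sharp large deviation theorems such as those of [KM03]. Finite sample bounds for ergodic chains with the same zeroes are in [WH17]. Later work on more general processes [CJPS19] and on reducible chains [Dau25] is on the logarithmic scale.

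That successive blocks with equal spectral radius produce powers of $n$ goes back to [Rot75]. The closest results to ours concern integer valued statistics. Goldwurm and Lonati [GL06] found piecewise polynomial limit densities for several blocks. Goldwurm, Lin and Vignati [GLV21] proved local limit laws for two primitive blocks under aperiodicity conditions. Pemantle and Wilson [PW04] obtained coefficient asymptotics at strictly minimal multiple poles, under nondegeneracy conditions. Their results contain lattice counterparts of three of our cases with $0<t<1$: the corner case, and the tangent cases $q=m$ and $(m,q)=(2,1)$.

A log-likelihood ratio, however, is real valued. It may be lattice in one block, non-lattice in another and deterministic in a third. Blocks with and without drift may be mixed in any numbers, and the optimal $t$ may be an endpoint. In section 5 we reduce all these situations to one renewal theorem, using exponential tilting and regeneration in the manner of [NN87]. That theorem is proved in section 6.

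## 2 Notations

Let $S$ and $\Theta$ be finite sets. For $\theta\in\Theta$ let $P_\theta$ be the law of a Markov chain on $S$ with initial distribution $\mu_\theta$ and transition matrix $\pi_\theta$. Fix a strictly positive prior $\alpha$. For $\omega\in S^{n+1}$ put $a_\theta(\omega)=\alpha_\theta P_\theta^n(\omega)$.

**Definition 1:** *For a nonnegative vector $a$ let*

$$\phi_0(a)=\sum_\theta a_\theta-\max_\theta a_\theta,\qquad \phi_1(a)=\sum_{\theta:\,a_\theta>0} a_\theta\log\frac{\sum_\eta a_\eta}{a_\theta}.$$

*For $\beta\in\{0,1\}$ put $R_n^\beta=\sum_{\omega\in S^{n+1}}\phi_\beta(a(\omega))$. Then $B_n=R^0_n$ is the minimal Bayes risk and $H_n=R_n^1$ is the entropy risk.*

Now let $\Theta=\{0,1\}$. A transition $(s,s')$ is *common* if $\pi_0(s,s')\pi_1(s,s')>0$. For common transitions and real $t$ set

$$\ell(s,s')=\log\frac{\pi_0(s,s')}{\pi_1(s,s')},\qquad M_t(s,s')=\pi_1(s,s')e^{t\ell(s,s')}.$$

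All other entries of $M_t$ are $0$. A *walk* is a finite sequence of states whose transitions are common. For a walk $\omega$ we write $|\omega|$ for the number of transitions, $\ell(\omega)$ for the sum of $\ell$ over them, and $M_t(\omega)$ for the product of $M_t$ over them.

A *common path* is a walk whose first state is charged by both $\mu_0$ and $\mu_1$. Only common paths contribute to the risks. For them we put $L(\omega)=\log(a_0(\omega)/a_1(\omega))$.

A *class* is a strongly connected component of the graph of common transitions which contains at least one transition. A *string* is a nonempty set $I$ of classes such that some common path meets all classes in $I$ and no other class. We then say that this path has string $I$. For a class $E$ let $M_t^E$ be the restriction of $M_t$ to $E\times E$, and

$$\Lambda_E(t)=\log\rho(M_t^E).$$

This function is real analytic because the Perron root is simple. It is convex by Lemma 1 below.

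We have $\phi_\beta(a_0,a_1)=a_1f_\beta(L)$, where

$$f_0(x)=\min(e^x,1),\qquad f_1(x)=e^x\log(1+e^{-x})+\log(1+e^x).$$

For $0<\operatorname{Re}z<1$ let $K_\beta(z)=\int_{\mathbb R} e^{-zx}f_\beta(x)\,dx$. Integration by parts and Euler's beta integral give

$$K_0(z)=\frac1{z(1-z)},\qquad K_1(z)=\frac{\pi}{z(1-z)\sin\pi z}.\tag{2}$$

By Fourier inversion,

$$f_\beta(x)=\frac1{2\pi}\int_{\mathbb R}K_\beta(b+i\xi)\,e^{(b+i\xi)x}\,d\xi\qquad(0<b<1).\tag{3}$$

Let $\mathbb N=\{1,2,\dots\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The simplex $\Delta_m=\{w\in\mathbb R_+^m:\sum w_j=1\}$ carries the measure $dw=dw_1\cdots dw_{m-1}$. A point has zero-dimensional volume $1$.

For a measure $N$ on $\mathbb Z\times\mathbb R$ we write $N(n,dx)=N(\{n\}\times dx)$ and $\hat N(\zeta)=\int e^{\langle\zeta,V\rangle}N(dV)$. The bracket is bilinear on $\mathbb C^2$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that the ratio stays between two such constants for large $n$.

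## 3 The order of the risks

We start with two elementary facts. The second is a nonasymptotic form of the reduction to pairs in [SW97, Proposition 1].

**Proposition 1:** *a) $R_n^\beta$ is nonincreasing in $n$.*

*b) Let $R_n^\beta(\theta,\eta)=\sum_\omega\phi_\beta(a_\theta(\omega),a_\eta(\omega))$, which is $\alpha_\theta+\alpha_\eta$ times the risk of a binary experiment. Then*

$$\max_{\theta\ne\eta}R_n^\beta(\theta,\eta)\le R_n^\beta\le\sum_{\{\theta,\eta\}}R_n^\beta(\theta,\eta).$$

**Proof:** a) The function $\phi_\beta$ is concave and positively homogeneous, hence superadditive.

b) Both inequalities hold for each $\omega$. If $a_\eta$ is maximal, then $\phi_0(a)=\sum_{\theta\neq\eta}\min(a_\theta,a_\eta)$, and this is at least the second largest entry. For $\phi_1$ use $\max_k\log(1+x_k)\le\log(1+\sum x_k)\le\sum\log(1+x_k)$ for $x_k\ge0$. *q.e.d.*

The polynomial factor depends on the way in which the minimum in (1) is attained.

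**Definition 2:** *For a string $I$ let $\Lambda_I=\max_{E\in I}\Lambda_E$ and $r_I=\min_{[0,1]}\Lambda_I$. Let $t=t_I$ be the midpoint of the interval of minimizers. The classes $E\in I$ with $\Lambda_E(t)=r_I$ are called* **active**. *Denote them by $E_1,\dots,E_m$ and put*

$$d_j=\Lambda_{E_j}'(t),\qquad v_j=\Lambda_{E_j}''(t),\qquad q=\#\{j:d_j=0\}.$$

*The string is called*

- **flat** *if the minimizer is not unique;*
- *a* **corner** *if $0<t<1$ and $\min d_j<0<\max d_j$, or $t=0$ and $\max d_j>0$, or $t=1$ and $\min d_j<0$;*
- **tangent** *in all other cases.*

*Its exponent $\kappa_\beta(I)$ is given by the following table.*

| type | $0<t<1$ | $t\in\{0,1\}$ |
|---|---|---|
| flat | $m-1$ | does not occur |
| corner | $m-2$ | $m-1+\beta$ |
| tangent | $(m+q-3)/2$ | $(m+q-2+\beta)/2$ |

We first state the part of our result which needs no constants.

**Theorem 1:** *Let $(P_\theta)_{\theta\in\Theta}$ be any finite family of Markov chains on $S$, and let $I$ range over the strings of all pairs $\theta\neq\eta$. If there is no string, both risks vanish for $n\ge|S|$. Otherwise put*

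$$r=\max_I r_I,\qquad\kappa_\beta=\max\{\kappa_\beta(I):r_I=r\}.$$

*Then $B_n\asymp n^{\kappa_0}e^{nr}$ and $H_n\asymp n^{\kappa_1}e^{nr}$.*

**Remark 1:**

i) The strings of [SW97] correspond to the nonempty subsets of ours. Since $r_I$ increases with $I$, the number $r$ is the one found there.

ii) The table shows that $H_n/B_n$ has exact order $1$, $\sqrt n$ or $n$.

iii) If $r<0$, the number of observations needed for $R_n^\beta\le\varepsilon$ is $|r|^{-1}\big(\log\frac1\varepsilon+\kappa_\beta\log\log\frac1\varepsilon\big)+O(1)$. Formula (1) determines it only up to $o(\log\frac1\varepsilon)$.

## 4 The exact asymptotics

From now on $\Theta=\{0,1\}$. The sequence $R_n^\beta n^{-\kappa_\beta}e^{-nr}$ need not converge, even if every class is aperiodic.

In examples it is enough to give two nonnegative matrices on a set $S'$ with all row sums below $1$. To complete them, add two states $*_0,*_1$. Under $\pi_\theta$ send the missing mass of each row to $*_\theta$, move from $*_\theta$ to $*_{1-\theta}$, and from there to a uniform point of $S'$. Both chains become irreducible, and none of the new transitions is common.

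**Example 1:** Let $0<b<a$ and $0<\varepsilon<1-a$. Take the uniform prior, start in the first state, and complete the matrices

$$\begin{pmatrix}a&\varepsilon\\0&b\end{pmatrix},\qquad\begin{pmatrix}b&\varepsilon\\0&a\end{pmatrix}.$$

The string consisting of both classes is a corner with $t=\frac12$ and $m=2$, so $\kappa_0=0$. Directly,

$$2B_n=b^n+\varepsilon\,(ab)^{(n-1)/2}\sum_{n_1+n_2=n-1}(b/a)^{|n_1-n_2|/2}.$$

The sum tends to $(a+b)/(a-b)$ along odd $n$ and to $2\sqrt{ab}/(a-b)$ along even $n$.

The oscillation comes from the joint arithmetic of the two classes. The next definition describes it in general.

**Definition 3:** *Fix a string $I$ and $\beta\in\{0,1\}$, with the notation of Definition 2.*

*a) The* **frequency group** *is*

$$\Xi=\{\gamma\in\mathbb T\times\mathbb R:\ \gamma_1|\omega|+\gamma_2\,\ell(\omega)\in2\pi\mathbb Z\text{ for all closed walks $\omega$ in active classes}\}.$$

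*Put $\Xi_0=\{\gamma_1:(\gamma_1,0)\in\Xi\}$, a finite group. Define a complex measure $\sigma$ on $\Xi$ as follows.*

- *If $t\in\{0,1\}$, then $\sigma$ is counting measure on $\Xi_0\times\{0\}$.*
- *If $I$ is flat, then $\Xi=\Xi_0\times\mathbb R$, and $\sigma$ is the product of counting measure and $(2\pi)^{-1}K_\beta(t+i\gamma_2)\,d\gamma_2$.*
- *Otherwise $\Xi$ is discrete, and $\sigma$ has mass $K_\beta(t+i\gamma_2)$ at each $\gamma\in\Xi$.*

*b) Let $Z_n^I(z)=\sum a_0(\omega)^za_1(\omega)^{1-z}$, summed over the common paths of length $n$ with string $I$. The* **amplitude** *of $\gamma\in\Xi$ is*

$$A(\gamma)=\lim_{\varepsilon\downarrow0}\ \varepsilon^m\sum_{n\ge0}e^{n(i\gamma_1-r_I-\varepsilon)}Z_n^I(t+i\gamma_2).$$

*c) The constant $G\in(0,\infty)$ is defined as follows.*

- *If $I$ is flat, $G=1/(m-1)!$.*
- *For a corner with $t=0$, $G=\int_{\Delta_m}\langle d,w\rangle^\beta\,1_{\{\langle d,w\rangle>0\}}\,dw$. For $t=1$ replace $d$ by $-d$.*
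- *For a corner with $0<t<1$, $G$ is the density of $\langle d,w\rangle$ at $0$ under $dw$. Explicitly, numbering the classes so that $d_1>0>d_2$,*
$$G=\frac{\operatorname{vol}_{m-2}\{(w_3,\dots,w_m):w\in\Delta_m,\ \langle d,w\rangle=0\}}{d_1-d_2}.$$
- *If $I$ is tangent, number the classes so that $d_1=\dots=d_q=0$. Let $k=m-q$ if $0<t<1$, and $k=m-q+1+\beta$ otherwise. Then*
$$G=\frac1{2\,\Gamma(\frac{k+1}2)\prod_{j>q}|d_j|}\int_{\Delta_q}\Big(\frac12\sum_{j\le q}v_jw_j\Big)^{(k-1)/2}dw.$$

The assertions about $\Xi$, the finiteness of $\sigma$ and the existence of $A$ are established in the proofs. We can now state the main result.

**Theorem 2:** *Let $P_0,P_1$ be arbitrary Markov chains on $S$ with at least one string, and let $\beta\in\{0,1\}$. For each string put*

$$Q_I(n)=G\int_\Xi A(\gamma)\,e^{-in\gamma_1}\,\sigma(d\gamma).$$

*Let $Q(n)$ be the sum of $Q_I(n)$ over the strings with $r_I=r$ and $\kappa_\beta(I)=\kappa_\beta$. Then $Q$ is almost periodic, $0<\inf Q\le\sup Q<\infty$, and*

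$$R_n^\beta=Q(n)\,n^{\kappa_\beta}\,e^{nr}\,(1+o(1)).$$

**Remark 2:** Suppose that only one string has $r_I=r$, and that for this string $0<t<1$ and $\Xi=\{0\}$. Then $Q$ is the constant $GA(0)K_\beta(t)$, and $H_n/B_n\to\pi/\sin\pi t$. If also $m=1$, we recover the classical formula

$$B_n\sim\frac{A(0)\,e^{nr}}{t(1-t)\sqrt{2\pi v_1n}}.$$

**Example 2:** All exponents occur for irreducible chains. Let $0<b<a$ be small. Place $m$ classes in a row, link each to the next by a common transition, and start in the first.

i) Let each class be one state, with loop probability $a$ under $\pi_0$ and $b$ under $\pi_1$. The full string is a corner with $t=0$. Hence $\kappa_0=m-1$ and $\kappa_1=m$.

ii) Let each class have two states, with both rows equal to $(a,b)$ under $\pi_0$ and to $(b,a)$ under $\pi_1$. The full string is tangent with $t=\frac12$ and $q=m$. Hence $\kappa_0=\kappa_1=m-\frac32$.

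iii) In ii) replace the rows of $\pi_1$ by $(\sqrt{ab},\sqrt{ab})$. The full string is tangent with $t=0$. Hence $\kappa_0=m-1$ and $\kappa_1=m-\frac12$.

**Example 3:** In Example 4 of [SW97], with $\delta>\frac12$, the strings are the single classes $\{1,2\}$ and $\{3\}$. They are corners at $t=1$ and $t=0$. Theorem 2 gives

$$B_n\sim\big(\alpha_0\mu_0(\{1,2\})+\alpha_1\mu_1(3)\big)(1-\delta)^n,\qquad H_n\sim n\log\frac{\delta}{1-\delta}\cdot B_n.$$

## 5 Proofs of Theorems 1 and 2

A walk of length at least $|S|$ repeats a state and therefore meets a class. So for $n\ge|S|$ we have $R^\beta_n=\sum_IR_n^I$, where $R_n^I$ is the contribution of the common paths with string $I$. This settles the case without strings. The rest of Theorem 1 follows from Theorem 2 and Proposition 1 b). We deduce Theorem 2 from Theorem 3 of section 6, whose proof does not use the present section.

**I. Excursions and the three types.** An *excursion* from $s$ is a walk of positive length from $s$ to $s$ with no visit to $s$ in between.

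**Lemma 1:** *Let $E$ be a class, $s\in E$ and $t\in\mathbb R$. The sum over all excursions from $s$,*

$$F=\sum_\omega M_t(\omega)\,e^{-|\omega|\Lambda_E(t)}\,\delta_{(|\omega|,\ell(\omega))},$$

*is a probability measure. If $(T,X)$ has law $F$, then $T$ has an exponential moment, $|X|\le CT$, and*

$$\Lambda_E'(t)=\frac{\mathbb EX}{\mathbb ET},\qquad\Lambda_E''(t)=\frac{\mathbb E(X-\Lambda_E'(t)T)^2}{\mathbb ET}.$$

*If both derivatives vanish, then $X=0$ almost surely and $\Lambda_E$ is constant.*

**Proof:** Let $h>0$ be a right Perron vector of $M_t^E$. The matrix $e^{-\Lambda_E(t)}M_t(s',s'')h(s'')/h(s')$ on $E$ is stochastic and irreducible. The measure $F$ is the law of $(|\omega|,\ell(\omega))$ for its first excursion from $s$. This gives the first assertions. Applying them at $t+b$ yields

$$\mathbb E\exp\big(bX-(\Lambda_E(t+b)-\Lambda_E(t))T\big)=1\qquad(b\in\mathbb R).$$

Differentiate twice at $b=0$ to get the two formulas. If both derivatives vanish, then $X=0$, and the same identity forces $\Lambda_E(t+b)=\Lambda_E(t)$. *q.e.d.*

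Fix a string $I$. Exchanging the hypotheses replaces $t,\ell,d_j,\gamma_2$ by $1-t,-\ell,-d_j,-\gamma_2$. Since $K_\beta(1-z)=K_\beta(z)$, it leaves $\kappa_\beta(I)$ and $Q_I$ unchanged. We claim that, after such an exchange if necessary, flat strings, corners and tangent strings satisfy respectively:

- **(F)** $0<t<1$, and $d_j=v_j=0$ for all $j$.
- **(C)** $0<t<1$ and $\min d_j<0<\max d_j$; or $t=0$ and $\max d_j>0$.
- **(T)** $0\le t<1$, $\max d_j=0$, and $d_j=0<v_j$ for some $j$.

For corners this is the definition. If $I$ is flat, $t$ is interior to the interval of minimizers. Each active $\Lambda_{E_j}$ is then convex with a local maximum at $t$, so it is constant near $t$.

Let $I$ be tangent. Minimality gives $\max d_j\ge0$ if $t<1$, and $\min d_j\le0$ if $t>0$. Since $I$ is not a corner, one of the applicable inequalities is an equality, and we may assume it is the first. Suppose $d_j=0$ always implied $v_j=0$. Then those $\Lambda_{E_j}$ would be constant by Lemma 1, while all other $\Lambda_E$ with $E\in I$ are below $r_I$ just to the right of $t$. So $I$ would be flat. This proves the claim.

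**II. Factorization.** Put $g(x)=e^{-tx}f_\beta(x)$ and

$$N=\sum_\omega e^{-|\omega|r_I}\,a_0(\omega)^ta_1(\omega)^{1-t}\,\delta_{(|\omega|,L(\omega))},$$

summed over all common paths with string $I$. Then

$$e^{-nr_I}R_n^I=\int g(x)\,N(n,dx).\tag{4}$$

Mark one state $s_j$ in each active class $E_j$, and let $F_j$ be the measure of Lemma 1 at $s_j$. Let $\tau_j$ be the mean of its first coordinate. Put

$$\tau=\tau_1\cdots\tau_m,\qquad U_j=\sum_{k\ge0}F_j^{*k},\qquad U=U_1*\dots*U_m.$$

Thus $U_j$ counts all closed walks at $s_j$, with weights given by $e^{-r_I}M_t$. Any closed walk in $E_j$ can be inserted into a suitable closed walk at $s_j$. Hence its vector $(|\omega|,\ell(\omega))$ lies in the group generated by the atoms of $F_j$. In the definition of $\Xi$ it therefore suffices to use the atoms of $F_1,\dots,F_m$.

Consider a common path with string $I$, and let $J$ be the set of those $j$ for which it visits $s_j$. For each $j\in J$ delete the closed walk between the first and the last visit to $s_j$. These walks lie in different classes and do not overlap. We call the remaining path the *skeleton*. It has string $I$, visits $s_j$ exactly once for $j\in J$, and visits no other marked state.

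Conversely, a skeleton and arbitrary closed walks at the $s_j$, $j\in J$, determine the path. Let $\nu_J$ be the part of $N$ that comes from skeletons with index set $J$. With products denoting convolution, we obtain $N=\sum_J\nu_J*\prod_{j\in J}U_j$. Since $(\delta_0-F_j)*U_j=\delta_0$, this can be written as

$$N=\nu*U,\qquad\nu=\sum_J\nu_J*\prod_{j\notin J}(\delta_0-F_j).\tag{5}$$

The positive measure $\nu_*=\nu_{\{1,\dots,m\}}$ is not zero, because a path with string $I$ can be given a detour to each $s_j$.

Delete from $e^{-r_I}M_t$ the marked states and the classes outside $I$. The remaining matrix is block triangular. Each diagonal block is zero, or belongs to an inactive class, or is a proper principal submatrix of an irreducible matrix with spectral radius $1$. By Perron–Frobenius theory [Sen81] its spectral radius is below $1$. A skeleton visits marked states at most $m$ times, so $\nu_J(k,\mathbb R)\le Ce^{-ck}$. Together with Lemma 1 this gives

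$$|\nu|(k,\mathbb R)\le Ce^{-ck},\qquad |y|\le C(k+1)\ \text{ for every atom $(k,y)$ of }\nu.\tag{6}$$

**III. The contribution of one string.** By (4) and (5),

$$e^{-nr_I}R_n^I=\int\nu(dk,dy)\int g(x+y)\,U(n-k,dx).$$

We have $g(x)\le C(1+|x|)$. Also $U_j(k,\mathbb R)\le1$, and so $U(n,\mathbb R)\le(n+1)^{m-1}$. Hence the inner integral is $O(n^m)$. By (6), the terms with $k>\log^2n$ contribute less than any power of $n$.

To the other terms we apply Theorem 3 a), whose hypotheses were verified in part I. With the bounded function $\Psi(n,y)=\int_\Xi e^{i(\gamma_2y-\gamma_1n)}\sigma(d\gamma)$ we get

$$\begin{aligned}n^{-\kappa_\beta(I)}e^{-nr_I}R_n^I&=\frac G\tau\int\Psi(n-k,y)\,\nu(dk,dy)+o(1)\\&=\frac G\tau\int_\Xi\hat\nu(i\gamma)\,e^{-in\gamma_1}\,\sigma(d\gamma)+o(1).\end{aligned}$$

Let $\gamma\in\Xi$ and $\zeta=(i\gamma_1-\varepsilon,i\gamma_2)$. The series in Definition 3 b) equals $\hat N(\zeta)=\hat\nu(\zeta)\prod_j(1-\hat F_j(\zeta))^{-1}$. Moreover $1-\hat F_j(\zeta)=1-\hat F_j(-\varepsilon,0)\sim\tau_j\varepsilon$. Thus $A(\gamma)$ exists and equals $\hat\nu(i\gamma)/\tau$. We have proved

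$$R_n^I=n^{\kappa_\beta(I)}e^{nr_I}\big(Q_I(n)+o(1)\big).\tag{7}$$

Summing over strings gives $R_n^\beta=n^{\kappa_\beta}e^{nr}(Q(n)+o(1))$.

**IV. Positivity.** On $\Xi$ we have $\hat F_j(i\gamma)=1$, so $\hat\nu(i\gamma)=\hat\nu_*(i\gamma)$ by (5). Therefore

$$Q_I(n)=\frac G\tau\int\Psi(n-k,y)\,\nu_*(dk,dy).$$

By Theorem 3 b) this is nonnegative. Keeping one atom of $\nu_*$ shows that it is bounded away from $0$ on an arithmetic progression. Take a string that contributes to $Q$. Then (7) gives $R_n^\beta\ge cn^{\kappa_\beta}e^{nr}$ for large $n$ in that progression. By Proposition 1 a) this extends, with a smaller $c$, to all large $n$. Hence $\liminf Q>0$.

Finally, $Q$ is an absolutely convergent series of characters of $\mathbb Z$. It is thus bounded and almost periodic, and so $\inf Q=\liminf Q>0$. *q.e.d.*

## 6 A Renewal Theorem for Successive Random Walks

For $j=1,\dots,m$ let $V_j=(T_j,X_j)$ have a purely atomic law $F_j$ on $\mathbb N\times\mathbb R$. Assume that $T_j$ has an exponential moment and that $|X_j|\le CT_j$. Put

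$$\tau_j=\mathbb ET_j,\qquad d_j=\frac{\mathbb EX_j}{\tau_j},\qquad v_j=\frac{\mathbb E(X_j-d_jT_j)^2}{\tau_j}.$$

As before, $\tau=\prod\tau_j$, $U_j=\sum_{k\ge0}F_j^{*k}$ and $U=U_1*\dots*U_m$. Let $\Xi$ be the group of all $\gamma\in\mathbb T\times\mathbb R$ with $\langle\gamma,V_j\rangle\in2\pi\mathbb Z$ almost surely for all $j$.

Let $p_j$ be the greatest common divisor of the values of $T_j$, and $p=\gcd(p_1,\dots,p_m)$. Then $\Xi_0$ is the subgroup of order $p$ in $\mathbb T$, so $\sum_{\gamma_1\in\Xi_0}e^{-in\gamma_1}=p\,1_{p\mid n}$.

**Theorem 3:** *Let $t$ be such that (F), (C) or (T) holds, and let $g(x)=e^{-tx}f_\beta(x)$. Form $\kappa$, $\sigma$ and $G$ by the formulas of Definitions 2 and 3 for the corresponding type. Then $\sigma$ is finite, and the function*

$$\Psi(n,y)=\int_\Xi e^{i(\gamma_2y-\gamma_1n)}\sigma(d\gamma)$$

*has the following properties.*

*a) Uniformly in $|y|\le n^{1/3}$,*

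$$\tau\int g(x+y)\,U(n,dx)=n^\kappa\big(G\,\Psi(n,y)+o(1)\big).$$

*b) $\Psi$ is bounded and nonnegative, and $\inf\{\Psi(n,y):p\mid n\}>0$ for every $y$.*

For $m=1$ and $t>0$, case (T) is a form of the planar renewal theorem (see [Don66]).

**Proof: I. The function $\Psi$.** If $t=0$, then $\Psi=p\,1_{p\mid n}$. In case (F) all $X_j$ vanish, so $\Xi=\Xi_0\times\mathbb R$, and (3) gives $\Psi=p\,1_{p\mid n}\,g(y)$. In these cases b) is clear.

Call a pair $(j,j')$ *transversal* if $F_j$ has an atom $V$ and $F_{j'}$ has an atom $V'$ such that $V,V'$ are linearly independent. We allow $j=j'$. If a pair is not transversal, both laws live on the same line through the origin. Consequently

$$(j,j')\text{ is transversal whenever }d_j\ne d_{j'}\text{ or }v_{j'}>0.\tag{8}$$

Given such $V,V'$, put

$$\mathcal L=\{\gamma\in\mathbb T\times\mathbb R:\langle\gamma,V\rangle,\langle\gamma,V'\rangle\in2\pi\mathbb Z\},\qquad\Pi=\{\xi\in\mathbb R^2:|\langle\xi,V\rangle|,|\langle\xi,V'\rangle|\le\pi\}.$$

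Then $\mathcal L$ is a planar lattice taken modulo its element $(2\pi,0)$. The sets $\gamma+\Pi$ with $\gamma\in\mathcal L$ tile $\mathbb T\times\mathbb R$. Moreover

$$\Xi\subset\mathcal L,\qquad\sum_{\gamma\in\mathcal L}(1+\gamma_2^2)^{-1}<\infty.\tag{9}$$

In cases (C) and (T) with $t>0$, a transversal pair exists by (8). So $\Xi$ is discrete, and $\sigma$ is finite by (2) and (9). The projection of $\Xi$ to $\mathbb R$ is a discrete subgroup. If it is trivial, then $\Psi=p\,1_{p\mid n}K_\beta(t)$. Otherwise $\Xi=(\Xi_0\times\{0\})+\mathbb Z\gamma^*$ with $\gamma^*_2>0$. Poisson summation with $h=2\pi/\gamma_2^*$ then gives

$$\Psi(n,y)=p\,1_{p\mid n}\,h\sum_{k\in\mathbb Z}g\big(y-n\gamma_1^*/\gamma_2^*+kh\big).$$

The sum is at least $\min_{[0,h]}g>0$. This proves b).

Since $\Psi$ is bounded, it suffices to prove a) along sequences $n\to\infty$, $|y_n|\le n^{1/3}$, for which $\Psi(n,y_n)$ has a limit $\psi$. We fix such a sequence.

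**II. Case (F), and case (C) with $t=0$.** If $p\nmid n$, then $U(n,\cdot)$ and $\Psi$ vanish. So let $p\mid n$. We have

$$U(n,\cdot)=\sum_{n_1+\dots+n_m=n}U_1(n_1,\cdot)*\dots*U_m(n_m,\cdot).$$

The mass $U_j(k,\mathbb R)$ is the probability that the random walk with steps $T_j$ visits $k$. It vanishes unless $p_j\mid k$. By the discrete renewal theorem [Fel68, Chapter XIII], it tends to $p_j/\tau_j$ along the multiples of $p_j$.

Among the integer vectors with sum $n$, those in $\prod_jp_j\mathbb Z$ form a coset of a sublattice of index $p_1\cdots p_m/p$. By Riemann sums we get the weak convergence

$$\tau n^{1-m}\sum_{n_1+\dots+n_m=n}\ \prod_jU_j(n_j,\mathbb R)\ \delta_{(n_1,\dots,n_m)/n}\longrightarrow p\,dw\quad\text{on }\Delta_m.\tag{10}$$

In case (F), $U(n,\cdot)$ is concentrated at $0$ and $g$ is bounded. So a) follows by taking total masses in (10).

Now consider (C) with $t=0$. Apply Kolmogorov's maximal inequality to the first $n$ steps of the centred walk with increments $X_j-d_jT_j$. For $n_j\le n$ it gives

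$$U_j\big(n_j,\{x:|x-d_jn_j|>\delta n\}\big)\le\frac{\tau_jv_j}{\delta^2n}.$$

With (10), it follows that the image of $\tau n^{1-m}U(n,\cdot)$ under $x\mapsto x/n$ converges weakly to the image of $p\,dw$ under $w\mapsto\langle d,w\rangle$. The limit has no atom at $0$, because $d\ne0$.

All these measures live on one compact interval. There the functions $n^{-\beta}f_\beta(nx+y_n)$ are uniformly bounded. They converge to $x^\beta1_{x>0}$, uniformly outside each neighbourhood of $0$. This gives a) with $\kappa=m-1+\beta$.

**III. Case (T), and case (C) with $t>0$.**

**1. Poissonization.** For $u\in\mathbb R_+^m$ let $Y=(Y_1,Y_2)$ have, under $\mathbb P_u$, the compound Poisson law with jump measure $\sum_ju_jF_j$. Since $\int_0^\infty e^{-x}x^k/k!\,dx=1$, we have $U=\int\mathbb P_u(Y\in\cdot)\,du$. Thus

$$\int g(x+y_n)\,U(n,dx)=\int_{\mathbb R_+^m}\Phi_n(u)\,du,\qquad\Phi_n(u)=\mathbb E_u\big[1_{\{Y_1=n\}}\,g(Y_2+y_n)\big].$$

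Write $|u|=\sum u_j$. We have $\Phi_n(u)\le Cn\,\mathbb P_u(Y_1=n)$. The exponential Markov inequality, used in both directions, gives

$$\mathbb P_u(Y_1=n)\le\min\big(e^{-cn+C|u|},\ e^{n-|u|/2}\big).$$

Fix a sufficiently small $c_1<1/\max\tau_j$. Up to an exponentially small error we may then restrict $u$ to $\Omega_n=\{c_1n\le|u|\le4n\}$. Put

$$D(u)=\frac{\mathbb E_uY-(n,0)}{\sqrt n}=\frac1{\sqrt n}\Big(\sum_j\tau_ju_j-n,\ \sum_jd_j\tau_ju_j\Big).$$

Let $b_n=1$ if $t>0$, and $b_n=n^{(1+\beta)/2}$ if $t=0$.

**2. An upper bound.** Let $\lambda\in\{-1,1\}^2$, with $\lambda_2=1$ if $t=0$. Write $\zeta=\lambda/\sqrt n+i\xi$. For large $n$, formula (3) and Fourier inversion on $\mathbb Z$ give

$$\Phi_n(u)=\frac1{4\pi^2}\int_{\mathbb T\times\mathbb R}K_\beta(t+\zeta_2)\,e^{\zeta_2y_n}\,\chi(\zeta)\,d\xi,\tag{11}$$

where

$$\chi(\zeta)=\exp\Big(-n\zeta_1+\sum_ju_j\big(\hat F_j(\zeta)-1\big)\Big).$$

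The factor $e^{\zeta_2y_n}$ is bounded. From (2) and $|\sin\pi z|\ge\sin(\pi\operatorname{Re}z)$ we get

$$|K_\beta(t+\zeta_2)|\le\frac{Cb_n}{1+\xi_2^2}.\tag{12}$$

For $u\in\Omega_n$ and bounded $z\in\mathbb C^2$, Taylor's formula yields

$$\chi(z/\sqrt n)=\exp\Big(\langle z,D(u)\rangle+\sum_j\frac{u_j}{2n}\,\mathbb E\langle z,V_j\rangle^2+O(n^{-1/2})\Big).\tag{13}$$

Using (13) at $z=\lambda$, we obtain

$$|\chi(\zeta)|\le Ce^{\langle\lambda,D(u)\rangle}\exp\Big(-\sum_ju_j\,\mathbb E\big[e^{\langle\lambda,V_j\rangle/\sqrt n}(1-\cos\langle\xi,V_j\rangle)\big]\Big).\tag{14}$$

Let $(j,j')$ be transversal, with $V,V',\mathcal L,\Pi$ as in part I. Keep only these two atoms in (14). For $\xi=\gamma+\xi'$ with $\gamma\in\mathcal L$ and $\xi'\in\Pi$ this gives

$$|\chi(\zeta)|\le Ce^{\langle\lambda,D(u)\rangle}\exp\big(-cu_j\langle\xi',V\rangle^2-cu_{j'}\langle\xi',V'\rangle^2\big).\tag{15}$$

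Integrate over each tile and sum, using (9) and (12). The result is

$$\Phi_n(u)\le Cb_n\,(u_ju_{j'})^{-1/2}\,e^{\langle\lambda,D(u)\rangle}\qquad(u\in\Omega_n).\tag{16}$$

**3. A local limit.** Let $u\in\Omega_n$ depend on $n$ in such a way that every $u_j\to\infty$, $u/n\to\bar u$ and $D(u)\to D\in\mathbb R^2$. Some coordinates of $\bar u$ may vanish, but we assume $\bar u_j\bar u_{j'}>0$ for one transversal pair. Then $\Sigma=\sum_j\bar u_j\,\mathbb E[V_jV_j^{\mathsf T}]$ is positive definite. Let $\varphi_\Sigma$ be the centred normal density with this covariance. We claim that

$$\frac{n\,\Phi_n(u)}{b_n}\longrightarrow\begin{cases}\psi\,\varphi_\Sigma(D)&\text{if }t>0,\\[2pt]\psi\int_0^\infty x^\beta\varphi_\Sigma(D_1,D_2-x)\,dx&\text{if }t=0.\end{cases}\tag{17}$$

On the tile $\gamma+\Pi$ in (11) substitute $\xi=\gamma+\eta/\sqrt n$, and put $z=\lambda+i\eta$. The Jacobian is $1/n$. By (12) and (15), the integrand divided by $b_n$ is at most $C(1+\gamma_2^2)^{-1}e^{-c|\eta|^2}$ in modulus. This bound is summable in $\gamma$ and integrable in $\eta$. So we may argue for fixed $\gamma$ and $\eta$.

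If $\gamma\notin\Xi$, some $F_k$ has an atom $V''$ with $\cos\langle\gamma,V''\rangle<1$. Since $u_k\to\infty$, (14) shows that $\chi(\zeta)\to0$.

If $\gamma\in\Xi$, then $\chi(\zeta)=e^{-in\gamma_1}\chi(z/\sqrt n)$. By (13),

$$e^{\zeta_2y_n}\chi(\zeta)=e^{i(\gamma_2y_n-\gamma_1n)}\,e^{\langle z,D\rangle+\frac12\langle z,\Sigma z\rangle}+o(1).$$

The ratio $K_\beta(t+\zeta_2)/b_n$ tends to $K_\beta(t+i\gamma_2)$ if $t>0$, and to $1_{\{\gamma_2=0\}}z_2^{-1-\beta}$ if $t=0$. In both cases the sum over $\gamma$ produces the factor $\Psi(n,y_n)$. Finally,

$$\frac1{4\pi^2}\int_{\mathbb R^2} e^{\langle z,D\rangle+\frac12\langle z,\Sigma z\rangle}d\eta=\varphi_\Sigma(D).$$

For $t=0$ we first insert $z_2^{-1-\beta}=\int_0^\infty x^\beta e^{-z_2x}dx$, which is valid because $\operatorname{Re}z_2=1$. This proves (17).

**4. Integration in case (T).** Number the laws so that $d_1=\dots=d_q=0$ and $v_1>0$. Then $d_j<0$ for $j>q$. Introduce $n'>0$, $w\in\Delta_q$ and $x\in\mathbb R_+^{m-q}$ by

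$$\tau_ju_j=n'w_j\quad(j\le q),\qquad\tau_ju_j=\sqrt n\,x_j\quad(j>q).$$

Then $n'=n+\sqrt n\,(D_1-\sum x_j)$ and $D_2=-\sum|d_j|x_j$. In the coordinates $(D_1,w,x)$,

$$\tau\,du=(n'/n)^{q-1}\,n^{(m+q-1)/2}\,dD_1\,dw\,dx.$$

On $\Omega_n$ the largest coordinate $u_j$ is at least $cn$, and $(j,1)$ is transversal by (8). Take $\lambda_2=1$ in (16), and choose the sign of $\lambda_1$ opposite to that of $D_1$. This gives

$$\Phi_n(u)\le Cb_n\,(nu_1)^{-1/2}\exp\Big(-|D_1|-\sum_{j>q}|d_j|x_j\Big).$$

Where $n'<n/2$, the exponential is at most $e^{-c\sqrt n}$. Since $u_1^{-1/2}$ is locally integrable, this part of $\Omega_n$ is negligible. On the rest we have $n/2\le n'\le Cn$. There $(n'/n)^{q-1}n\Phi_n/b_n$ is dominated by the integrable function

$$Cw_1^{-1/2}\exp\Big(-|D_1|-\sum_{j>q}|d_j|x_j\Big).$$

Fix $(D_1,w,x)$ with all $w_j$ and $x_j$ positive. Then $n'/n\to1$, and $u\in\Omega_n$ for large $n$. Step 3 applies with the pair $(1,1)$, and $\Sigma_{22}=v:=\sum_{j\le q}v_jw_j$. By dominated convergence,

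$$b_n^{-1}\,n^{-(m+q-3)/2}\ \tau\int\Phi_n\,du$$

tends to the integral of the right side of (17) over $(D_1,w,x)$. Note that $b_n\,n^{(m+q-3)/2}=n^\kappa$.

It remains to evaluate the limit. Integration over $D_1$ replaces $\varphi_\Sigma$ by the one-dimensional normal density $\varphi_v$. Rescaling the $x_j$ gives the factor $\prod_{j>q}|d_j|^{-1}$. The function $x^\beta1_{x>0}$ is the $(1+\beta)$-fold convolution of $1_{x>0}$. With $k$ as in Definition 3 c), we are therefore left with

$$\int_{\mathbb R_+^k}\varphi_v(x_1+\dots+x_k)\,dx=\frac{(v/2)^{(k-1)/2}}{2\,\Gamma(\frac{k+1}2)}.$$

For $k=0$ the left side means $\varphi_v(0)$. Integration over $w$ now gives the limit $G\psi$.

**5. Integration in case (C).** Here $b_n=1$. Let $d_1>0>d_2$. Use the coordinates $D=D(u)$ and $w_j=\tau_ju_j/n$ for $j\ge3$. Then

$$\tau\,du=\frac{n^{m-1}}{d_1-d_2}\,dD\,dw_3\cdots dw_m.$$

For fixed coordinates, $\tau_1u_1/n$ and $\tau_2u_2/n$ tend to the numbers $w_1,w_2$ determined by $\sum w_j=1$ and $\langle d,w\rangle=0$. These are affine functions of $(w_3,\dots,w_m)$. Neither vanishes identically, because the hyperplane $\langle d,w\rangle=0$ meets the relative interior of $\Delta_m$.

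Let $\delta>0$ be small. Consider first the part of $\Omega_n$ where $\tau_1u_1\ge\delta n$ and $\tau_2u_2\ge\delta n$. There (16), with the pair $(1,2)$ and the best choice of $\lambda$, gives $n\Phi_n\le C_\delta e^{-|D|}$. The $w_j$ range over a bounded set. By (17) and dominated convergence, this part contributes $n^{m-2}(G_\delta\psi+o(1))$ to $\tau\int\Phi_n\,du$, where

$$G_\delta=\frac{\operatorname{vol}_{m-2}\{(w_3,\dots,w_m)\ge0:\ w_1,w_2>\delta\}}{d_1-d_2}.$$

Here we have excluded the at most two values of $\delta$ for which $w_1$ or $w_2$ is identically $\delta$. Clearly $G_\delta\to G$ as $\delta\to0$.

We show that the rest of $\Omega_n$ contributes at most $(C\sqrt\delta+o(1))\,n^{m-2}$, with $C$ independent of $\delta$. It is enough to treat the region $\tau_1u_1\le\min(\tau_2u_2,\delta n)$, since the argument with $1$ and $2$ exchanged is the same. If $u_j$ is the largest coordinate, then $d_j$ differs from $d_1$ or from $d_2$. So (8) and (16) give

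$$\Phi_n(u)\le C(nu_1)^{-1/2}e^{-|D(u)|}.$$

Suppose first that two of $d_2,\dots,d_m$ are different. Integrating $e^{-|D(u)|}$ over the two corresponding variables gives $O(n)$. Integrating $u_1^{-1/2}$ gives $O(\sqrt{\delta n})$. The other $m-3$ variables give $O(n^{m-3})$. With the factor $n^{-1/2}$, the total is $O(\sqrt\delta\,n^{m-2})$.

Suppose now that $d_2=\dots=d_m$. Then, for small $\delta$,

$$\sqrt n\,|D_2-d_2D_1|=|(d_1-d_2)\tau_1u_1+d_2n|\ge|d_2|\,n/2.$$

Hence $|D(u)|\ge c\sqrt n$, and the region is negligible.

Letting first $n\to\infty$ and then $\delta\to0$, we obtain $n^{2-m}\tau\int\Phi_n\,du\to G\psi$. This completes the proof of a). *q.e.d.*

## 7 Conclusion

For any two Markov chains on a finite set, the Bayes risk and the entropy risk are determined by Theorem 2 up to a factor $1+o(1)$. The strings of [SW97] govern the finer behaviour as well as the rate. The slopes of the active classes fix the power of $n$, their curvatures enter the constant, and the arithmetic of their closed walks produces the oscillation. For three or more hypotheses Theorem 1 gives the exact order, but we have not determined the constant. Nor have we estimated the speed of convergence in Theorem 2.
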